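\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tlo}{\underline{\tau}}
\newcommand{\thi}{\overline{\tau}}

\title{Testable restrictions on the distribution of\\ small, bounded treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
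\maketitle

\begin{abstract}
Constant treatment effects can be tested with a binary instrument. We ask which other hypotheses about the distribution of individual effects can be tested, under monotone selection and without rank invariance. We assume that the compliers' outcomes have smooth positive densities with regular tails and a smooth bounded quantile treatment effect curve, and we let the outcome scale grow with that curve held fixed. The effect distribution is known to dominate the distribution of quantile effects in convex order. We prove a converse. A bounded distribution that dominates strictly, and whose characteristic function satisfies a Diophantine condition, reproduces the distribution of the data \emph{exactly} once the scale is large enough. The Diophantine condition cannot be weakened. Hence, among distributions on a fixed interval, the sharp identified set converges to the set defined by convex order. When quantile effects vary, one effect type can be rejected with a sample that is large relative to the squared scale. Two types are generically incompatible with the data, but no sample of polynomial size detects this. Three types cannot be refuted at large scales with any amount of data.
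\end{abstract}

\section{Introduction}

Whether a program affects observationally identical people differently is a central question in policy evaluation. See e.g.\ \cite{HSC97}. \cite{LW14} test the hypothesis that it does not under unconfoundedness. \cite{HHX16} extend the test to an endogenous binary treatment with a binary instrument, and they reject homogeneity for the effect of fertility on family income. After such a rejection one wants to know what the heterogeneity looks like. Could the population consist of two or three latent types? Could effects be unimodal, or symmetric? These are all questions about the identified set for the whole distribution of individual effects.

We study this set in the model
\[
Y=g(D,X,\epsilon),
\]
where $D$ is a binary endogenous treatment, $X$ contains covariates, and $\epsilon$ is unobserved and has any dimension. A binary instrument with monotone selection identifies the marginal distributions $F_0$ and $F_1$ of the compliers' potential outcomes. A distribution $\nu$ of complier effects is therefore compatible with the data if and only if it is the law of $Y_1-Y_0$ for some pair with these marginals. One necessary condition is classical: $\nu$ must be a mean-preserving spread of the distribution $\nu^*$ of quantile treatment effects.

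Our main result determines when this condition is sufficient, for bounded effects that are small relative to the dispersion of the outcome. We assume that $F_0$ has a smooth positive density with regular tails and scale $\sigma$, and that the quantile effect curve is smooth, bounded and free of $\sigma$. Let $\nu$ be a bounded, strict mean-preserving spread of $\nu^*$. If the modulus of its characteristic function approaches one at most polynomially fast, then $\nu$ belongs to the identified set for all large $\sigma$ (Theorem~\ref{thm:main}). If this arithmetic condition fails, so does the conclusion, for generic quantile effect curves (Theorem~\ref{thm:converse}). Even then $\nu$ fits the data up to an error smaller than any power of $1/\sigma$.

There are three consequences under these assumptions. First, among laws on a fixed interval that strictly contains the quantile effects, the sharp identified set converges to the set of mean-preserving spreads of $\nu^*$. Second, three effect types fit the data exactly for large $\sigma$, while two types generically do not. Finitely many types fit at every scale, large or not. Third, apart from boundary cases, one simple test detects every false hypothesis on bounded effects that can be detected with a sample of size polynomial in $\sigma$. It uses the discrepancy of \cite{HHX16}, evaluated at every candidate effect and not only at the local average treatment effect.

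Most earlier work bounds one feature of $\nu$ at a time. \cite{Mak81} and \cite{FP10} give pointwise sharp bounds on its distribution function, and \cite{FR19} show that these are not sharp jointly. The convex order restriction follows from \cite{CSS76}; see \cite{HSC97}, \cite{FP10} and \cite{KC23} for related bounds on treatment effects. \cite{Kim14} adds support restrictions through transport duality, and \cite{Rus21} computes sharp bounds by linear programming. Duality also describes the whole identified set, but through an infinite family of inequalities from which membership of a given law is hard to read off. The closest explicit results that we know are those of \cite{MWW19} on sums of standard uniform variables. They show that convex order characterizes the possible laws of a sum of three or more terms. For two terms, which is the case relevant to treatment effects, they obtain partial results, including an arithmetic condition for two-point laws. We are not aware of an explicit criterion of the present kind for a nonparametric class of marginals.

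The proof draws on three ideas. For infinitesimal changes in a regressor, a quantile effect is a conditional mean of individual effects \citep{HM07}. This suggests spreading the quantile effects with the martingale kernel of \cite{Str65}, which fits the data to first order. We remove the remaining error by moving a reserve of mass along a lattice. That step is obstructed by a periodic function, and we cancel the obstruction by solving a small-divisor equation. The use of Diophantine translations to redistribute mass exactly is inspired by the work of \cite{Lac90} and \cite{MU17} on circle squaring, although we do not use their theorems.

Section~\ref{sec:model} sets out the model, states the identification results and discusses the number of effect types. Section~\ref{sec:test} gives the test and the limits that apply to all tests. The Appendix contains the proofs.

\section{Model and Testable Restrictions}\label{sec:model}

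Let $Y_d=g(d,X,\epsilon)$ for $d=0,1$, and let $\Delta=Y_1-Y_0$ be the individual effect. We observe $(Y,D,X,Z)$, where $Z\in\{0,1\}$ is the instrument, $D=D_Z$ and $Y=Y_D$. All statements are conditional on a value of $X$, which we drop from the notation.

\begin{assumption}[Instrument and monotone selection]\label{as:iv}
$Z\indep(\epsilon,D_0,D_1)$, $0<\Pr(Z=1)<1$, $D_0\le D_1$, and $p_c\equiv\Pr(D_0<D_1)>0$.
\end{assumption}

\noindent This is the framework of \cite{IA94}. We do not impose the single-index condition of \cite{HHX16}, which amounts to rank invariance. The distribution $F_d$ of $Y_d$ among compliers, that is, given $D_0<D_1$, is identified \citep{IR97}. Define
\[
\cI=\{\text{law of }Y_1-Y_0:\ Y_0\sim F_0,\ Y_1\sim F_1\}.
\]

\begin{proposition}\label{prop:set}
Under Assumption~\ref{as:iv}, $\cI$ is the sharp identified set for the law of $\Delta$ among compliers. Each $\nu\in\cI$ is also the law of $\Delta$ in the whole population under some observationally equivalent structure.
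\end{proposition}

To state the known restriction on $\cI$, let $\nu^*$ be the law of $F_1^{-1}(U)-F_0^{-1}(U)$, with $U$ uniform on $(0,1)$. For $k\in\R$, let $W_k=Y+(1-D)k$ and
\[
G(w,k)=\Pr(W_k\le w\mid Z=0)-\Pr(W_k\le w\mid Z=1),\qquad
\Pi_\pm(k;\nu)=\int[\pm(t-k)]_+\,\nu(dt).
\]
\cite{HHX16} test whether $G(\cdot,k)$ vanishes when $k$ is the local average treatment effect.

\begin{lemma}\label{lem:nec}
Under Assumption~\ref{as:iv}, every $\nu\in\cI$ satisfies, for both signs and all $k$,
\begin{equation}\label{eq:cx}
\Pi_\pm(k;\nu)\ \ge\ \Pi_\pm(k;\nu^*)\ =\ \frac1{p_c}\int[\pm G(w,k)]_+\,dw .
\end{equation}
\end{lemma}

\noindent Let $\cC$ be the set of laws with finite mean that satisfy \eqref{eq:cx}. Letting $k\to\pm\infty$ shows that they have the same mean as $\nu^*$. So $\cC$ consists of the laws that dominate $\nu^*$ in convex order. We study sufficiency of \eqref{eq:cx} for the following marginals.

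\begin{assumption}[Smooth outcomes]\label{as:smooth}
$F_0$ is the law of $\sigma\xi$ and $F_1$ is the law of $\sigma\xi+\tau(\xi)$, where
\begin{enumerate}
\item[(i)] $\xi$ has a positive $C^\infty$ density $f$, all derivatives of $f$ are integrable, and
\[
\liminf_{|y|\to\infty}\{-yf'(y)/f(y)\}>0;
\]
\item[(ii)] $\tau$ is $C^\infty$, $\tau$ and each of its derivatives are bounded, and $y\tau'(y)\to0$ as $|y|\to\infty$;
\item[(iii)] $\sigma>\sup|\tau'|$.
\end{enumerate}
\end{assumption}

\noindent Assumption~\ref{as:smooth} concerns only the two identified marginals. Part (i) holds for normal, logistic and Student densities. By (iii), $\tau$ is the quantile treatment effect as a function of the standardized untreated quantile, so $\nu^*$ is the law of $\tau(\xi)$. Part (ii) holds whenever the quantile effect is a $C^\infty$ function of the rank on $[0,1]$. We hold $(f,\tau)$ fixed and write $\cI_\sigma$ for $\cI$. The set $\cC$ does not depend on $\sigma$.

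Let $\tlo=\inf\tau$ and $\thi=\sup\tau$. A law $\nu$ \emph{strictly dominates} $\nu^*$ if it has the same mean and
\[
\Pi_+(k;\nu)>\Pi_+(k;\nu^*)\quad\text{for all }k\in[\tlo,\thi].
\]
Such a law lies in $\cC$, because the inequalities for other $k$ hold automatically. A law $\nu$ with characteristic function $\varphi_\nu$ is \emph{Diophantine} if, for some $c>0$ and $A\ge0$,
\begin{equation}\label{eq:dio}
1-|\varphi_\nu(z)|^2\ge c|z|^{-A}\quad\text{for all }|z|\ge1 .
\end{equation}
This is the weak Cram\'er condition of \cite{AP17}. It holds for every law with an absolutely continuous component. It also holds for three-point laws, for almost every position of the middle point (Lemma~\ref{lem:three}). It fails for \emph{lattice} laws, meaning those carried by an arithmetic progression, and so for every law with one or two support points.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:iv} and \ref{as:smooth} hold. Let $\nu$ have bounded support and strictly dominate $\nu^*$. There is $\sigma_0=\sigma_0(f,\tau,\nu)$ with the following properties.
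\begin{enumerate}
\item[(i)] If $\nu$ is Diophantine, then $\nu\in\cI_\sigma$ for all $\sigma\ge\sigma_0$.
\item[(ii)] In any case, for $\sigma\ge\sigma_0$ there is a pair $(Y_0,Y_1)$ with $Y_0\sim F_0$ and $Y_1-Y_0\sim\nu$, such that the law of $Y_1$ is within $C_N\sigma^{-N}$ of $F_1$ in total variation for every $N$. The constants $C_N$ do not depend on $\sigma$.
\end{enumerate}
\end{theorem}

\noindent For an illustration, let $\tau$ be constant, so that the restriction tested by \cite{HHX16} holds exactly. Increasing $\sigma$ is then equivalent to shrinking $\nu$ toward its mean. So one and the same distribution of the data is generated by effects of any bounded Diophantine shape, at every sufficiently small dispersion.

The next theorem shows that \eqref{eq:dio} is the right condition. Fix $f$ and a number $m$. Let $\mathscr T_m$ be the set of $\tau$ that satisfy Assumption~\ref{as:smooth}(ii) and $\E\tau(\xi)=m$. The seminorms $\sup|y\tau'(y)|$ and $\sup|\tau^{(j)}|$, $j\ge0$, make it a completely metrizable space. A property is \emph{generic} if it holds on a countable intersection of open dense subsets of $\mathscr T_m$.

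\begin{theorem}\label{thm:converse}
Suppose Assumptions~\ref{as:iv} and \ref{as:smooth} hold.
\begin{enumerate}
\item[(i)] For generic $\tau$, the set $\cI_\sigma$ contains no lattice law, for any integer $\sigma>\sup|\tau'|$.
\item[(ii)] If $\nu$ is not Diophantine, then for generic $\tau$ we have $\nu\notin\cI_\sigma$ for every such $\sigma$.
\end{enumerate}
Consequently, a bounded nondegenerate law $\nu$ with mean $m$ is Diophantine if and only if, for every $\tau\in\mathscr T_m$ such that $\nu$ strictly dominates $\nu^*$, it belongs to $\cI_\sigma$ for all large $\sigma$.
\end{theorem}

\noindent Some lattice laws dominate $\nu^*$ strictly. By part (i), strict dominance alone is therefore generically insufficient at every integer scale. Nevertheless, convex order gives the limit of the identified set. Let $\cP_M$ be the set of laws on $[-M,M]$, with a metric for weak convergence.

\begin{corollary}\label{cor:limit}
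Suppose Assumptions~\ref{as:iv} and \ref{as:smooth} hold and $M>\sup|\tau|$. As $\sigma\to\infty$, $\cI_\sigma\cap\cP_M$ converges to $\cC\cap\cP_M$ in Hausdorff distance. In particular, let $\psi$ be continuous on $[-M,M]$, with convex and concave envelopes $\underline\psi$ and $\overline\psi$. The sharp bounds on $\int\psi\,d\nu$ over $\cI_\sigma\cap\cP_M$ converge to $\E\underline\psi(\tau(\xi))$ and $\E\overline\psi(\tau(\xi))$.
\end{corollary}

\noindent The first statement covers nonlinear continuous functionals and several functionals jointly. The envelope calculation is the familiar one from \cite{KG11}. We do not give a numerical value for $\sigma_0$, and we do not decide exact membership for laws in $\cC$ that are unbounded or do not dominate strictly.

\subsection{Discussion: counting effect types}

Homogeneity says that there is one effect type. The natural next hypotheses say that there are at most $K$ types, with no restriction on how type is related to the untreated outcome. Let $K_\sigma$ be the smallest number of support points of a law in $\cI_\sigma$. By Proposition~\ref{prop:set}, this is also the smallest number of types in the whole population that is compatible with the data.

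\begin{theorem}\label{thm:types}
Suppose Assumptions~\ref{as:iv} and \ref{as:smooth} hold.
\begin{enumerate}
\item[(i)] For every $\sigma>\sup|\tau'|$, the finitely supported members of $\cI_\sigma$ are weakly dense in $\cI_\sigma$. In particular, $K_\sigma<\infty$.
\item[(ii)] Let $s<\tlo$ and $t>\thi$. For almost every $r\in(s,t)$, some law on $\{s,r,t\}$ belongs to $\cI_\sigma$ for all large $\sigma$.
\item[(iii)] For generic $\tau$, $K_\sigma=3$ for all large integers $\sigma$.
\end{enumerate}
\end{theorem}

\noindent Part (i) does not require small effects. Under Assumption~\ref{as:smooth}, the data never establish that effects take infinitely many values. Part (ii) does require small effects. With $K$ types, the densities of $F_0$ and $F_1$ satisfy $\sup f_1\le K\sup f_0$, and the ratio of these suprema is large if $\tau'$ is close to $-\sigma$ at the mode of $f$.

\section{Consistent test for restrictions on the effect distribution}\label{sec:test}

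Let $\{(Y_i,D_i,Z_i):i=1,\dots,n\}$ be an i.i.d.\ sample from one covariate cell. For a closed set $\cH\subset\cP_M$, consider
\[
\mathbb H_0:\ \text{Assumption~\ref{as:iv} holds and the law of $\Delta$ among compliers belongs to }\cH .
\]

\subsection{A test based on convex order}

Let $\hat G$ and $\hat p_c$ be the sample analogues of $G$ and of $p_c=\E(D\mid Z=1)-\E(D\mid Z=0)$. Let $n_z$ be the number of observations with $Z=z$. For a level $\alpha\in(0,1)$, put
\[
c_n=\sqrt{2\log(8/\alpha)}\,\big(n_0^{-1/2}+n_1^{-1/2}\big)
\]
and
\[
\hat{\mathcal T}_n=\inf_{\nu\in\cH}\ \sup_{k\in\R,\ \pm}
\left\{\int[\pm\hat G(w,k)-c_n]_+\,dw-(\hat p_c+c_n)\,\Pi_\pm(k;\nu)\right\}.
\]
We reject $\mathbb H_0$ when $n_0n_1>0$ and $\hat{\mathcal T}_n>0$.

\begin{theorem}\label{thm:test}
Under $\mathbb H_0$, the test rejects with probability at most $\alpha$, for every $n$. Moreover, suppose Assumptions~\ref{as:iv} and \ref{as:smooth} hold with $f$, $\tau$, $p_c$ and $\Pr(Z=1)$ fixed, and $\cH\cap\cC=\emptyset$. If $\sigma\to\infty$ and $n/\sigma^2\to\infty$, the rejection probability tends to one.
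\end{theorem}

\subsection{Limits on all other tests}

The test above uses only \eqref{eq:cx}. The next theorem shows how little is lost by ignoring the other restrictions on $\cI_\sigma$.

\begin{theorem}\label{thm:lower}
Suppose the data satisfy Assumptions~\ref{as:iv} and \ref{as:smooth}, and $\cH$ contains a law $\nu$ that strictly dominates $\nu^*$. For $\sigma\ge\sigma_0(f,\tau,\nu)$ and all $n$ and $N$, every level-$\alpha$ test of $\mathbb H_0$ rejects with probability at most $\alpha+C_Nn\sigma^{-N}$. If $\nu$ is Diophantine, it rejects with probability at most $\alpha$.
\end{theorem}

\noindent For example, let $\tau$ be nonconstant, let $M>\sup|\tau|$, and let $\cH$ contain the laws in $\cP_M$ with at most $K$ support points. For $K=1$, a sample with $n/\sigma^2\to\infty$ is enough to reject. For $K=2$, the hypothesis is generically incompatible with the distribution of the data, but no test has asymptotic power above its level when $n$ is polynomial in $\sigma$. For $K\ge3$ and large $\sigma$, no test has power above its level at any sample size.

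\appendix
\section*{Appendix}
\numberwithin{equation}{section}

\section{Proofs of Lemmas and Theorems}

Write $h=1/\sigma$ and $T_h(y)=y+h\tau(y)$, and let $f_h=(f/T_h')\circ T_h^{-1}$ be the density of $T_h(\xi)$. Then $\nu\in\cI_\sigma$ if and only if there is a pair $(\xi,\Delta)$ with
\begin{equation}\label{eq:goal}
\xi\sim f,\qquad \Delta\sim\nu,\qquad \xi+h\Delta\sim f_h .
\end{equation}
Fix $h_1>0$ with $h_1\sup|\tau'|<1$. By the chain rule, each derivative of $f_h$ has $L^1$ norm bounded uniformly in $h\le h_1$. We write $\chi$ for a $C^\infty$ density supported in $[-1,1]$, and $\chi_\varepsilon(y)=\chi(y/\varepsilon)/\varepsilon$.

\subsection{Proof of Proposition~\ref{prop:set}}
\begin{proof}
The complier effect law lies in $\cI$ by definition. Conversely, take $\epsilon=(Y_0,Y_1)$ and give the compliers a joint law with marginals $F_0,F_1$ and effect law $\nu$. For always-takers and never-takers, keep the potential outcome that is observed, and define the other one by an independent draw of $\Delta$ from $\nu$. Assumption~\ref{as:iv} holds and the law of $(Y,D,Z)$ is unchanged.
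\end{proof}

\subsection{Proof of Lemma~\ref{lem:nec}}
\begin{proof}
Only compliers contribute to $G$, so $G(w,k)=p_c[F_0(w-k)-F_1(w)]$. For any pair with marginals $F_0$ and $F_1$,
\[
[F_0(w-k)-F_1(w)]_+\le\Pr(Y_0+k\le w<Y_1),
\]
with equality when $Y_d=F_d^{-1}(U)$. The right side integrates over $w$ to $\E(Y_1-Y_0-k)_+$. The other sign is symmetric.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $\nu\in\cP_M$. Take $\mu$, $S_\pm$, $\lambda$, $V$, $v$, $u$ and $J$ from Lemma~\ref{lem:core}. None of them depends on $h$. The part $v$ of the density $f$ will receive effects according to $V$. The reserve $u=f-v$ will receive two effect values.

\medskip\noindent\emph{Step 1: reduction to a pair of values.}
For $s\in S_-$ and $t\in S_+$, let $\lambda_{s,t}$ be the measure on $\{s,t\}$ with the same mass and first moment as $\lambda$. Direct integration shows that $\lambda$ is the mixture of the $\lambda_{s,t}$ with weights proportional to $(t-s)\lambda(ds)\lambda(dt)$. Hence $\nu$ is a mixture of the laws
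\[
\nu_{s,t}=\nu-\lambda+\lambda_{s,t}.
\]
For any $\kappa\ge0$, consider the joint laws of $(\xi,\Delta)$ with $\xi\sim f$, $|\Delta|\le M$, and the law of $\xi+h\Delta$ within $\kappa$ of $f_h$ in total variation. They form a convex and weakly compact set, because total variation is weakly lower semicontinuous. The set of their $\Delta$-marginals is therefore closed under mixtures. It suffices to prove both conclusions for $\nu_{s,t}$, with constants that do not depend on $(s,t)$. All bounds below are uniform in $(s,t)$ and in small $h$.

Fix $(s,t)$ and put $b=h(t-s)$, so that $2\mu h\le b\le2Mh$. Assume $h\le h_1$ and $2Mh\le1$. Define
\[
w(y)=f_h(y)-\int V(y-hr,r)\,\nu(dr),\qquad H(y)=w(y+hs)-u(y).
\]
Then $\int H=0$, and each derivative of $H$ has bounded $L^1$ norm. By Lemma~\ref{lem:poisson}, for every $N$,
\begin{equation}\label{eq:P}
P(y)\equiv\sum_{j\in\Z}H(y+jb)=\sum_{l\ne0}P_l\,e^{2\pi ily/b},\qquad |P_l|\le C_Nh^{N-1}|l|^{-N}.
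\end{equation}
Moving mass by $ht$ or by $hs$ has the same result modulo $b$. So $u$ can be moved onto $w$ with these two effects only if $P=0$.

\medskip\noindent\emph{Step 2: cancelling $P$ when $\nu$ is Diophantine.}
Let $z_l=2\pi l/(t-s)$ and
\[
\beta_l(r)=\frac{e^{iz_lr}-\varphi_\nu(z_l)}{1-|\varphi_\nu(z_l)|^2},\qquad\text{so that}\quad
\int\beta_l\,d\nu=0,\quad\int e^{-iz_lr}\beta_l(r)\,\nu(dr)=1 .
\]
A Diophantine law is not a lattice law, so $|\varphi_\nu(z)|<1$ for all $z\ne0$. Since $\pi/M\le|z_l|\le\pi|l|/\mu$, condition \eqref{eq:dio} and continuity give $\sup_r|\beta_l(r)|\le C|l|^A$. Define the real function
\[
\gamma(y,r)=\one_{[0,b)}(y)\sum_{l\ne0}P_l\,e^{2\pi il(y-hs)/b}\beta_l(r),
\qquad\text{and let}\quad \rho(y)=\int\gamma(y-hr,r)\,\nu(dr).
\]
By \eqref{eq:P}, $\sup|\gamma|=O(h^N)$ for every $N$. Since $V$ is bounded away from zero for $y\in[0,1]$, we have $V+\gamma\ge0$ for small $h$. Also $\int\gamma(y,r)\,\nu(dr)=0$ and $\int\gamma(y,r)\,dy=0$, so $V+\gamma$ has the same two marginals as $V$. Finally, $2\pi lh/b=z_l$, and hence
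\begin{equation}\label{eq:rho}
\sum_{j\in\Z}\rho(y+hs+jb)=\sum_{l\ne0}P_l\,e^{2\pi ily/b}\int e^{-iz_lr}\beta_l(r)\,\nu(dr)=P(y).
\end{equation}
The function $\rho$ is uniformly $O(h^N)$ and vanishes outside $[-Ch,Ch]$.

\medskip\noindent\emph{Step 3: moving the reserve.}
Let $\tilde H(y)=H(y)-\rho(y+hs)$. By \eqref{eq:P} and \eqref{eq:rho}, its sum over every coset of $b\Z$ is zero. We can therefore define
\begin{equation}\label{eq:a}
a(y)=\sum_{j\ge1}\tilde H(y+jb)=-\sum_{j\le0}\tilde H(y+jb).
\end{equation}
Then $a(y-b)-a(y)=\tilde H(y)$, which is the same as
\begin{equation}\label{eq:move}
(u-a)(y-hs)+a(y-ht)=w(y)-\rho(y).
\end{equation}
We claim that $0\le a\le u$ for small $h$.

Consider the tails first. By Lemma~\ref{lem:tail}, there is $R$, free of $(h,s,t)$, such that for $y\ge R$ we have $u(y)=f(y)$ and
\[
0\le\tilde H(y)=f_h(y+hs)-f(y)\le f(y-b)-f(y).
\]
The first sum in \eqref{eq:a} then lies between $0$ and $f(y)$. For $y\le-R$ we have in the same way $u(y)=f(y)$ and $0\le-\tilde H(y)\le f(y)-f(y-b)$, and we use the second sum.

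For $|y|\le R$, we compare $a$ with
\[
a^\circ=\frac{\tau f-J-su}{t-s}=\frac{(\tau-s)u+(\tau v-J)}{t-s}.
\]
We have $\tau-s\ge\mu$, $t-\tau\ge\mu$ and $|\tau v-J|\le\mu u/2$. Therefore
\begin{equation}\label{eq:slack}
\min\{a^\circ,\ u-a^\circ\}\ge\frac{\mu}{4M}\,u .
\end{equation}
Let $B(y)=\sup_{|x-y|\le1}(f+|f'|+|f''|)(x)$. Note that $f_h(y+hs)=f(x)/\{1+h\tau'(x)\}$, where $x+h\{\tau(x)-s\}=y$. Note also that $V$ has compact support, on which $f$ is bounded away from zero. Taylor expansion in $h$ gives
\begin{align*}
f_h(y+hs)&=f(y)-h\{(\tau-s)f\}'(y)+O(h^2B(y)),\\
\int V(y+hs-hr,r)\,\nu(dr)&=v(y)+h\{sv'(y)-J'(y)\}+O(h^2B(y)).
\end{align*}
It follows that
\[
H(y)=-b\,(a^\circ)'(y)+O(h^2B(y))=a^\circ(y-b)-a^\circ(y)+O(h^2B(y)).
\]
Now $B(y)\le C\int_{y-1}^{y+1}\sum_{i=0}^3|f^{(i)}|$, so $\sum_jB(y+jb)=O(1/h)$. Moreover $a^\circ$ vanishes at infinity, and $\rho$ contributes a bounded number of terms of size $O(h^N)$ to \eqref{eq:a}. Summing gives $\sup|a-a^\circ|=O(h)$. Since $u$ is bounded away from zero on $[-R,R]$, the claim follows from \eqref{eq:slack}.

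\medskip\noindent\emph{Step 4: the joint law.}
Give $(\xi,\Delta)$ the nonnegative measure
\[
\{V(y,r)+\gamma(y,r)\}\,dy\,\nu(dr)+\{u(y)-a(y)\}\,dy\,\delta_s(dr)+a(y)\,dy\,\delta_t(dr).
\]
The density of $\xi$ is $v+u=f$. By \eqref{eq:move}, the density of $\xi+h\Delta$ is $(f_h-w)+\rho+(w-\rho)=f_h$. The law of $\Delta$ is $\nu-\lambda$ plus a measure on $\{s,t\}$ with the mass of $\lambda$. Because $\Delta$ is bounded,
\begin{equation}\label{eq:mean}
h\,\E\Delta=\int\{\Pr(\xi\le y)-\Pr(\xi+h\Delta\le y)\}\,dy=h\,\E\tau(\xi).
\end{equation}
So $\Delta$ has the mean of $\nu$, and the measure on $\{s,t\}$ is $\lambda_{s,t}$. This proves (i).

\medskip\noindent\emph{Step 5: general $\nu$.}
Replace Step 2 by $\gamma=0$ and
\[
\rho(y+hs)=P(y)\one_{[0,b)}(y)+\{\one_{[0,b)}(y)-\one_{[b,2b)}(y)\}\,\frac1{b^2}\int_0^bxP(x)\,dx .
\]
Again $\sum_j\rho(y+hs+jb)=P(y)$, $\rho$ is uniformly $O(h^N)$, and $\rho$ vanishes outside $[-Ch,Ch]$. In addition, $\int\rho(y)\,dy=\int y\rho(y)\,dy=0$. Step 3 applies unchanged. In Step 4 the density of $\xi+h\Delta$ becomes $f_h-\rho$, and \eqref{eq:mean} still holds because these two moments of $\rho$ vanish. Thus $\Delta\sim\nu_{s,t}$, and the total variation error is $O(h^N)$. This proves (ii).
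\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
\begin{proof}
Fix an integer $\sigma$ and let $O=\{\tau\in\mathscr T_m:\sup|\tau'|<\sigma\}$, an open set. Let $\phi$ and $\phi_\tau$ be the characteristic functions of $f$ and $f_h$. Both decrease faster than any power. If \eqref{eq:goal} holds, then
\[
\phi_\tau(z)=\varphi_\nu(hz)\phi(z)+\E\big[e^{iz\xi}\{e^{izh\Delta}-\varphi_\nu(hz)\}\big],
\]
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:fourier}
|\phi_\tau(z)|-|\phi(z)|\le\{1-|\varphi_\nu(hz)|^2\}^{1/2}.
\end{equation}

Let $L>0$ and $z_j\to\infty$, and let $\varepsilon_j\ge0$ decrease faster than any power of $1/z_j$. We claim that
\[
\mathscr N=\Big\{\tau\in O:\ \min_{z_j\le z\le z_j+L}\big(|\phi_\tau(z)|-|\phi(z)|\big)\le\varepsilon_j\ \text{ for all }j\Big\}
\]
is nowhere dense. It is closed in $O$. To see that its interior is empty, take $\tau\in O$ and an integer $N\ge1$. Choose $\chi$ with support so small that its Fourier transform $\hat\chi$ has no zero on $[0,L]$, and let
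\[
\omega_j(y)=z_j^{-N-3}\{\chi(y)\cos(z_jy)\}'' .
\]
Then $\omega_j\to0$ in $C^N$ and $\int\omega_j=\int y\,\omega_j=0$. For large $j$, $f_h+\omega_j$ is a positive density. Write the increasing map that carries $f$ to it as $y+h\tau_j(y)$. The difference $\tau_j-\tau$ is supported in a fixed compact set and tends to zero in $C^N$, by the inverse function theorem. Also $\E\tau_j(\xi)=m$. For $z\in[z_j,z_j+L]$ and large $j$,
\[
|\phi_{\tau_j}(z)-\phi_\tau(z)|=\tfrac12z^2z_j^{-N-3}\,|\hat\chi(z-z_j)+\hat\chi(z+z_j)|\ge c\,z_j^{-N-1}.
\]
Since $\phi$, $\phi_\tau$ and $\varepsilon_j$ are of smaller order, $\tau_j\notin\mathscr N$ for large $j$. A basic neighborhood of $\tau$ involves finitely many seminorms and $N$ is arbitrary, so the claim follows.

For (i), suppose $\cI_\sigma$ contains a law on a progression with step at least $2\pi/(hL)$. Then $|\varphi_\nu(hz)|=1$ somewhere in every interval of length $L$. By \eqref{eq:fourier}, $\tau$ lies in the set $\mathscr N$ with $z_j=j$ and $\varepsilon_j=0$. Take the union over integers $L$ and $\sigma$.

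For (ii), lattice laws are covered by (i). If $\nu$ is neither lattice nor Diophantine, then $|\varphi_\nu|$ is bounded away from one on compact sets that exclude the origin. So there are $z_j\to\infty$ along which the right side of \eqref{eq:fourier} decreases faster than any power. Call these values $\varepsilon_j$, take $L=1$, and again take the union over $\sigma$.

For the last statement, one direction is Theorem~\ref{thm:main}(i). For the other, the set of $\tau\in\mathscr T_m$ for which $\nu$ dominates strictly is open, and it contains the constant $m$. By (ii) and Baire's theorem, if $\nu$ is not Diophantine this set contains a $\tau$ with $\nu\notin\cI_\sigma$ for all large integers $\sigma$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:limit}}
\begin{proof}
By Lemma~\ref{lem:nec}, $\cI_\sigma\cap\cP_M\subset\cC\cap\cP_M$. Let $\nu_3\in\cP_M$ be a law from Lemma~\ref{lem:three}. For $\nu\in\cC\cap\cP_M$ and $\eta\in(0,1)$, the law $\nu'=(1-\eta)\nu+\eta\nu_3$ dominates strictly. It is Diophantine because $1-|\varphi_{\nu'}|\ge\eta(1-|\varphi_{\nu_3}|)$. The compact set $\cC\cap\cP_M$ therefore has a finite $\varepsilon$-net of such laws for each $\varepsilon>0$. By Theorem~\ref{thm:main}, the net lies in $\cI_\sigma$ for large $\sigma$.

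For $\nu\in\cC\cap\cP_M$ we have $\int\psi\,d\nu\ge\int\underline\psi\,d\nu\ge\int\underline\psi\,d\nu^*$. The function $\underline\psi$ is affine on each component of $\{\underline\psi<\psi\}$. Equality is attained by moving the mass of $\nu^*$ in each component to its endpoints, preserving the mean. The upper bound is symmetric.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:types}}
\begin{proof}
Part (ii) follows from Lemma~\ref{lem:three} and Theorem~\ref{thm:main}(i). Part (iii) then follows from Theorem~\ref{thm:converse}(i).

For (i), fix $h$, a pair $(\xi,\Delta)$ as in \eqref{eq:goal}, and $\eta\in(0,1)$. Let $E$ be an event of probability at least $1-\eta$ on which the pair is bounded. Let $\Delta'$ be $\Delta$ rounded to $\varepsilon^3\Z$, and let $\xi'$ be $\xi$ plus independent noise with density $\chi_\varepsilon$. Consider $1-\eta$ times the law of $(\xi',\Delta')$ restricted to $E$. Under this measure $\Delta'$ takes finitely many values. The variables $\xi'$ and $\xi'+h\Delta'$ have smooth densities, supported in a fixed compact set, and bounded by $(1-\eta)\chi_\varepsilon*f$ and $(1-\eta)\chi_\varepsilon*f_h+O(\varepsilon)$ respectively.

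Subtract these densities from $f$ and $f_h$. For small $\varepsilon$, this leaves smooth positive functions $u$ and $w$ of equal mass at most $2\eta$, which agree with $f$ and $f_h$ outside a compact set. It suffices to move $u$ onto $w$ with finitely many displacements. The resulting effect law then lies in $\cI_\sigma$, has finite support, and is within $2\eta+\varepsilon^3$ of the law of $\Delta$ in the Prokhorov metric.

For small $b>0$, let $P(y)=\sum_j(w-u)(y+jb)$, with coefficients $P_l$ as in Lemma~\ref{lem:poisson}. Since $|e^{-2\pi il\sqrt2}-1|\ge c/|l|$, the function
\[
\Gamma(y)=\sum_{l\ne0}\frac{P_l\,e^{2\pi ily/b}}{e^{-2\pi il\sqrt2}-1}
\]
tends to zero uniformly as $b\to0$. It satisfies $\Gamma(y-\sqrt2b)-\Gamma(y)=P(y)$. Move the mass $\gamma=(\Gamma+\sup|\Gamma|)\one_{[0,b)}\ge0$ by $\sqrt2b$. Fix $b$ so small that the remainders $\tilde u=u-\gamma$ and $\tilde w=w-\gamma(\cdot-\sqrt2b)$ are positive. They have equal finite sums over every coset of $b\Z$. Couple them monotonically within each coset, and integrate over the cosets. All displacements then lie in $b\Z$, and it remains to show that they are bounded.

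Let $L$ be a multiple of $b$ with $L\ge h(\sup|\tau|+1)$. Apply Lemma~\ref{lem:tail} with $h_1=h$ and $t=-s=L/h$. For some $R$ and all $y\ge R$, it gives
\[
\tilde w(y+L)\le\tilde u(y),\qquad\tilde u(y+L)\le\tilde w(y).
\]
For $y\le-R$ the same holds with $y-L$ in place of $y+L$. Sum these inequalities along a coset. Under the monotone coupling, if either the origin or the destination of some mass is at least $y+L$, with $y\ge R$ in the coset, then the other is at least $y$. The left tail is symmetric. So mass moves by at most $L$ unless both its origin and its destination lie in $[-R-L,R+L]$. All displacements are therefore bounded by $2(R+L)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}
\begin{proof}
An empirical distribution function from $n$ observations deviates from its mean by more than $x$ in supremum norm with probability at most $2e^{-2nx^2}$ \citep{Mas90}. Given the $Z_i$, this bound applies to each of the four functions $y\mapsto\Pr(Y\le y,D=d\mid Z=z)$. To see this, map $Y$ increasingly into $(0,1)$ and assign the value $2$ when $D\ne d$. Since
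\[
\Pr(W_k\le w\mid Z=z)=\Pr(Y\le w,D=1\mid Z=z)+\Pr(Y\le w-k,D=0\mid Z=z),
\]
we have $\sup|\hat G-G|\le c_n$ and $|\hat p_c-p_c|\le c_n$ with probability at least $1-\alpha$. On that event, Lemma~\ref{lem:nec} gives $\hat{\mathcal T}_n\le0$ under $\mathbb H_0$.

Now let $\cH\cap\cC=\emptyset$. Since $\cH$ is compact, there are $\kappa>0$ and finitely many pairs $(k,\pm)$ such that each $\nu\in\cH$ satisfies $\Pi_\pm(k;\nu)\le\Pi_\pm(k;\nu^*)-\kappa$ for one of them. If $F$ is the distribution function of $\xi$, then as $\sigma\to\infty$,
\[
\sigma G(\sigma y,k)=p_c\,\frac{F(y-hk)-F(T_h^{-1}(y))}{h}\to p_c\{\tau(y)-k\}f(y).
\]
For any constant $C>0$, substitute $w=\sigma y$ and use Fatou's lemma and $\sigma/\sqrt n\to0$ to obtain
\[
\liminf\int[\pm G(w,k)-Cn^{-1/2}]_+\,dw\ge p_c\,\Pi_\pm(k;\nu^*).
\]
The quantities $c_n$, $\sup|\hat G-G|$ and $\hat p_c-p_c$ are all $O_p(n^{-1/2})$. Hence $\hat{\mathcal T}_n\ge p_c\kappa/2$ with probability tending to one.
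\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Give the compliers the pair $(Y_0,Y_1)$ from Theorem~\ref{thm:main}, and leave the rest of the structure unchanged. The new structure satisfies $\mathbb H_0$. The law of one observation changes by at most $C_N\sigma^{-N}$ in total variation, so the law of the sample changes by at most $C_Nn\sigma^{-N}$. If $\nu$ is Diophantine, it does not change at all.
\end{proof}

\section{Technical Lemmas}

Assumption~\ref{as:smooth} is maintained in this section.

\begin{lemma}\label{lem:core}
Let $\nu\in\cP_M$ strictly dominate $\nu^*$. There are $\mu>0$, a nonzero measure $\lambda$ with $0\le\lambda\le\nu/2$, and a measurable function $V(y,r)\ge0$ with the following properties.
\begin{enumerate}
\item[(a)] $\lambda$ is carried by the union of $S_-=[-M,\tlo-\mu]$ and $S_+=[\thi+\mu,M]$, and its barycenter lies in $[\tlo,\thi]$.
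\item[(b)] $V$ vanishes for $y$ outside a compact set, each of its derivatives in $y$ is bounded uniformly in $(y,r)$, and $\inf\{V(y,r):0\le y\le1,\ |r|\le M\}>0$.
\item[(c)] The measure $\{\int V(y,r)\,dy\}\,\nu(dr)$ equals $\nu-\lambda$.
\item[(d)] With $v=\int V(\cdot,r)\,\nu(dr)$, $J=\int rV(\cdot,r)\,\nu(dr)$ and $u=f-v$, we have $u>0$ and $|\tau v-J|\le\mu u/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Strict dominance at $k=\thi$ and $k=\tlo$, together with equality of means, shows that $\nu$ has mass above $\thi$ and below $\tlo$. Choose $\mu$ with $\nu(S_-)>0$ and $\nu(S_+)>0$. For $k\in[\tlo,\thi]$, let $\Lambda_k$ be the mixture of $\nu(\cdot\mid S_-)$ and $\nu(\cdot\mid S_+)$ that has mean $k$. Then $\Lambda_k\le C_0\nu$ for a constant $C_0$.

Let $\theta$ be smooth with compact support, with $0\le\theta<1$ and $\theta>0$ on $[-1,2]$. We can make $\eta=\int(1-\theta)f$ as small as we like. Define
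\[
\lambda=\int\Lambda_{\tau(y)}\{1-\theta(y)\}f(y)\,dy .
\]
This measure satisfies (a), has mass $\eta$, and is at most $\nu/2$ for small $\eta$.

Let $\nu_\theta$ be the image of $\theta(y)f(y)\,dy$ under $\tau$. It has the same mass and first moment as $\nu-\lambda$. The gap in the definition of strict dominance is bounded away from zero on $[\tlo,\thi]$. For small $\eta$ and all $k$ in that interval, we therefore have
\[
\Pi_+(k;\nu-\lambda)\ge\Pi_+(k;\nu)-2M\eta\ge\Pi_+(k;\nu^*)\ge\Pi_+(k;\nu_\theta).
\]
The outer inequality is trivial for $k>\thi$, and it follows from Jensen's inequality for $k<\tlo$.

We use the following theorem of \cite{Str65}. If two finite measures on $\R$ have equal masses and equal finite first moments, and $\Pi_+$ is everywhere at least as large for the second, then the second is the image of the first under a mean-preserving Markov kernel. It gives a measure $Q(dy,dr)$ with marginals $\theta(y)f(y)\,dy$ and $\nu-\lambda$, under which $r$ has conditional mean $\tau(y)$. Write $Q(dy,dr)=Q_r(dy)\,\nu(dr)$. We may take each $Q_r$ to be carried by the support of $\theta$, with mass $q(r)\in[1/2,1]$. For $\varepsilon\in(0,1)$, set
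\[
v=\chi_\varepsilon*(\theta f),\qquad
V(y,r)=(1-\varepsilon)(\chi_\varepsilon*Q_r)(y)+\frac{\varepsilon\,v(y)\,q(r)}{1-\eta}.
\]
Then $\int V(\cdot,r)\,\nu(dr)=v$ and $\int V(y,r)\,dy=q(r)$, and (b) and (c) hold. As $\varepsilon\to0$, $v\to\theta f$ and $J\to\tau\theta f$ uniformly. Both functions vanish outside a fixed compact set, on which $(1-\theta)f$ is bounded away from zero. So (d) holds for small $\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $H$ be smooth and integrable, with integrable derivatives and $\int H=0$. For $b>0$,
\[
\sum_{j\in\Z}H(y+jb)=\sum_{l\ne0}P_l\,e^{2\pi ily/b},\qquad|P_l|\le b^{N-1}|l|^{-N}\|H^{(N)}\|_1\quad\text{for every }N,
\]
and both series converge absolutely.
\end{lemma}

\begin{proof}
The sum over $j$ of the suprema of $|H|$ on $[jb,(j+1)b]$ is at most $\|H\|_1/b+\|H'\|_1$. So the left side is a continuous periodic function. Its Fourier coefficients are $P_l=b^{-1}\int H(y)e^{-2\pi ily/b}\,dy$. Integrate by parts $N$ times.
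\end{proof}

\begin{lemma}\label{lem:tail}
Let $\mu,M>0$ and $h_1\sup|\tau'|<1$. There is $R$ such that, for all $0<h\le h_1$, $s\in[-M,\tlo-\mu]$ and $t\in[\thi+\mu,M]$,
\[
f(y-hs)\le f_h(y)\le f(y-ht)\quad\text{for }y\ge R,
\]
and both inequalities are reversed for $y\le-R$.
\end{lemma}

\begin{proof}
Write $y=T_h(x)$ and let $x\to\infty$. Uniformly in $h\le h_1$,
\[
|\log f_h(y)-\log f(x)|=|\log\{1+h\tau'(x)\}|=h\cdot o(1/x).
\]
We have $y-hs\ge x+h\mu$ and $y-ht\le x-h\mu$, and both points lie within $2Mh_1$ of $x$. On that range $(\log f)'\le-c/x$ for some $c>0$. Hence $\log f(y-hs)\le\log f(x)-ch\mu/x$ and $\log f(y-ht)\ge\log f(x)+ch\mu/x$. This proves the claim for the right tail, and the left tail is symmetric.
\end{proof}

\begin{lemma}\label{lem:three}
Let $s<t$. For almost every $r\in(s,t)$, every law with support $\{s,r,t\}$ is Diophantine. If $s<\tlo$ and $t>\thi$, one of these laws strictly dominates $\nu^*$.
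\end{lemma}

\begin{proof}
Let $\zeta=(r-s)/(t-s)$, and let $\|\cdot\|$ denote distance to the nearest integer. By the Borel--Cantelli lemma, for almost every $\zeta$ there is $c>0$ with $\|l\zeta\|\ge cl^{-2}$ for all integers $l\ne0$. Put $x=z(t-s)/(2\pi)$, and let $l$ be an integer nearest to $x$. For a law $\nu$ with the given support,
\[
1-|\varphi_\nu(z)|^2=\iint\{1-\cos z(r_1-r_2)\}\,\nu(dr_1)\nu(dr_2)\ge c'(\|x\|+\|\zeta x\|)^2\ge c'\|l\zeta\|^2 .
\]
This gives \eqref{eq:dio} when $l\ne0$. When $l=0$, use $\|x\|=|x|\ge(t-s)/(2\pi)$.

For $k\in(s,t)$, the function $(\cdot-k)_+$ lies strictly below its chord on $(s,t)$. So the law on $\{s,t\}$ with mean $\E\tau(\xi)$ dominates $\nu^*$ strictly. Moving a small mass to $r$ while keeping the mean preserves the strict inequalities on the compact interval $[\tlo,\thi]$.
\end{proof}

\end{document}
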